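\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\UP}{\mathrm{UP}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\PUP}{P_\mathrm{UP}}
\newcommand{\Psuccess}{P_\mathrm{success}}
\newcommand{\alphaR}{\alpha_\mathrm{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}

\title{Universality of Unit Propagation among\\ Resolution-Based Inference Rules on Sparse Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The performance of search on a constraint satisfaction instance with $N$ variables is studied as a function of the inference rule. We consider locally sparse instances, such as typical random $K$-SAT or colouring instances at any fixed density. We prove that whatever resolution proofs of size $e^{\delta N}$ infer on the way to a solution is also inferred by unit propagation (UP), or arc consistency for general constraints, from $\epsilon N$ extra literals of that solution. Here $\delta>0$ depends on $\epsilon$ and on the sparsity parameters. When each constraint is a clause, the same holds for polynomial calculus over any field. Two consequences hold instance by instance. If decisions follow a random list drawn with fixed weights of bounded ratio, such inference raises the probability of success by a factor of at most $e^{\epsilon N}$. And sparse unsatisfiable instances with subexponential refutations have subexponential backtracking trees. For random $K$-SAT with $K\ge3$, we deduce the exact threshold of clause-learning solvers that decide along uniformly random lists, with arbitrary learning, backjumping and restarts. They need exponential time at every density above the greedy UP threshold, which is $8/3$ for $K=3$. With arbitrary variable selection and polarities fixed independently of the formula, they need exponential time above density $(\frac12+o_K(1))2^K(\ln K)^2/K$.
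\end{abstract}

\section{Introduction}

An algorithm that searches for a solution to a set of constraints alternates between two activities. It guesses the value of a variable, following some heuristic, and it works out consequences of the guesses made so far. The cheapest useful way to draw consequences is the

\medskip
\noindent\textsc{Unit-propagation (UP) rule: whenever all literals of a clause but one are false, make the last one true.}
\medskip

The greedy algorithm that guesses uniformly at random, applies UP, and gives up at the first contradiction is well understood on random $K$-SAT with $N$ variables and $\alpha N$ clauses \cite{CF,FS,CMrestart}. Its probability of success is bounded away from zero for $\alpha<\alphaR$ and exponentially small for $\alpha>\alphaR$, where
\begin{equation}\label{alphaR}
\alphaR=\frac{2^{K-1}}{K}\left(\frac{K-1}{K-2}\right)^{K-2}.
\end{equation}
This is far below the satisfiability threshold. For $K=3$ we have $\alphaR=8/3$, while solutions exist up to at least $3.52$ \cite{KKL}. For large $K$ they exist up to $2^K\ln2-O(K)$ \cite{AP}.

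Deroulers and Monasson \cite{DM} kept UP fixed and varied the heuristic. They argued that the threshold moves but the critical behaviour does not, so that UP defines a universality class. They also proposed that this class extends to other problems, such as graph colouring.

Here we keep the heuristic and vary the inference. Modern solvers infer much more than UP does. They learn clauses from their conflicts and keep them across restarts. With suitable decisions this simulates every resolution proof, and with random decisions it simulates every proof of bounded width \cite{PD,AFT}. It is therefore natural to suspect that the transition at $\alphaR$ reflects only the weakness of UP, and that better inference would move it.

We show that no resolution-based inference of subexponential size moves it. The reason is a deterministic property of \emph{sparse} instances, those whose small sub-instances are close to trees. For a partial assignment $\rho$, let $\UP(\rho)$ be the set of literals that UP deduces from $\rho$. Let $\Cl_S(\rho)$ be the set deduced by repeated use of resolution proofs of size at most $S$. Our central result, Theorem~\ref{thm:hints}, concerns an increasing sequence of partial assignments $\rho_j$ contained in a solution $\sigma$. It provides a single set $H$ of at most $\epsilon N$ literals of $\sigma$, which we call \emph{hints}, such that
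\begin{equation}\label{sandwich}
\UP(\rho_j)\ \subseteq\ \Cl_S(\rho_j)\ \subseteq\ \UP(\rho_j\cup H)\qquad\text{for all }j,\qquad S=e^{\delta N}.
\end{equation}
The constant $\delta>0$ depends on $\epsilon$ and on the sparsity parameters. The result holds for arbitrary constraints of bounded arity and domain size, with UP read as arc consistency. When the constraints are clauses, polynomial calculus over any field may be used in addition to resolution.

Since the hints can be guessed at a small exponential cost, (\ref{sandwich}) has the following consequences.
\begin{enumerate}
\item Let the decisions follow a random list of the literals, drawn with weights of bounded ratio. The weights may be computed from the instance in any way. Allow arbitrary backjumps and any inference within $\Cl_S$. Then on every sparse instance $F$, the probability of success per list satisfies
\begin{equation}\label{mainineq}
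\Psuccess(F)\le e^{\epsilon N}\,\PUP(F),
\end{equation}
where $\PUP(F)$ is that of the greedy algorithm with the same weights (Theorem~\ref{thm:success}). The bound also covers freshly drawn decisions, if at most $N/(\ln N)^2$ non-chronological backjumps occur between restarts.
\item A sparse instance with a refutation of size $e^{\delta N}$ is refuted by branching and UP in depth $\epsilon N$ (Theorem~\ref{thm:unsat}).
\item On random $K$-SAT, with uniform weights, these solvers need exponential time at every $\alpha>\alphaR$, whatever their learning and restart policies (Theorem~\ref{thm:threshold}).
\item If variables are selected arbitrarily but polarities are fixed independently of the formula, exponential time is needed above $(\frac12+o_K(1))2^K(\ln K)^2/K$ (Theorem~\ref{thm:phases}).
\end{enumerate}
These are statements on the exponential scale. They do not address the critical window of \cite{DM}, and (\ref{mainineq}) does not cover weights that change during the search.

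Section~\ref{sec:def} gives the definitions and reviews earlier work. Section~\ref{sec:damped} proves (\ref{sandwich}), and Section~\ref{sec:success} proves (\ref{mainineq}). Random $K$-SAT is treated in Section~\ref{sec:ksat}.

\section{Definitions and overview of earlier results}\label{sec:def}

\subsection{Sparse instances}

Fix integers $K$ and $b$. An \emph{instance} $F$ has $N$ \emph{sites}. Each site carries $b$ Boolean variables, so it takes a value in $\{0,1\}^b$. We write $n=bN$ for the number of Boolean variables. A \emph{constraint} is a set of clauses on the variables of a nonempty set of at most $K$ sites, called its scope. We also write $F$ for the conjunction of all these clauses. Assignments are identified with the sets of literals they make true.

The instance is \emph{clausal} if $b=1$ and each constraint is a single clause, whose variables form its scope. This is the case of $K$-SAT, which the reader may keep in mind throughout. Graph colouring and XORSAT give non-clausal instances.

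The \emph{factor graph} joins each constraint to the sites of its scope. We call $F$ \emph{$(g,\gamma)$-sparse} if there is a set $Z$ of at most $N/g$ sites such that every subgraph of the factor graph that avoids $Z$ and has $v$ vertices, $1\le v\le\gamma N$, has at most
\begin{equation}\label{sparse}
(1+1/g)(v-1)
\end{equation}
edges. A sequence of instances with $N\to\infty$ is \emph{sparse} if for every $g$ there is $\gamma>0$ such that all but finitely many of its members are $(g,\gamma)$-sparse.

A random $K$-SAT instance has $M=\lfloor\alpha N\rfloor$ independent clauses, each uniform among the $2^K\binom NK$ clauses on $K$ distinct variables. For all $\alpha$ and $g$ there is $\gamma>0$ such that it is $(g,\gamma)$-sparse with high probability (w.h.p.), that is, with probability tending to one. Appendix~\ref{app:sparse} proves this for a class of ensembles that includes colouring and XORSAT.

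\subsection{Propagation and stronger inference}

A \emph{state} $D$ gives each site $x$ a nonempty domain $D_x\subseteq\{0,1\}^b$ and is required to be \emph{arc consistent}. This means that for every constraint $c$ and every site $x$ of its scope, each value in $D_x$ extends to an assignment of the scope that lies in the domains and satisfies $c$. A literal is \emph{fixed} by $D$ if it is true for every value in the domain of its site.

Given a set $\rho$ of literals, start from the values compatible with $\rho$ and repeatedly delete values that violate arc consistency. If a domain becomes empty, we speak of a \emph{conflict} and let $\UP(\rho)$ consist of all literals. Otherwise we reach the largest state $D[\rho]$ that fixes $\rho$, and $\UP(\rho)$ is the set of literals it fixes. For clausal instances this is ordinary unit propagation. The map $\UP$ is monotone and idempotent.

A \emph{refutation} is a resolution refutation, and its size is its number of clauses. For clausal instances we also admit refutations in polynomial calculus over any field. Separate variables for negated literals are allowed \cite{ABRW}, and the size is the number of monomials. We use the following known result.

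\begin{fact}[\cite{BW,IPS,ABRW}]\label{fact:size}
Suppose that a formula with $n$ variables and clauses of length at most $k$ has a resolution refutation of size $S$. Then it has one whose clauses have length at most $k+O(\sqrt{n\ln S})$. If it has a polynomial calculus refutation of size $S$, it has one of degree at most $k+O(\sqrt{n\ln S})$ that uses no variables for negated literals. The implied constants are absolute.
\end{fact}

The \emph{closure} $\Cl_S(\rho)$ is the smallest set $\pi\supseteq\rho$ that is closed under UP and contains every literal $\ell$ for which $F\wedge\pi\wedge\bar\ell$ has a refutation of size at most $S$. This map is also monotone and idempotent. It is sound: a solution that contains $\rho$ contains $\Cl_S(\rho)$.

\subsection{Search algorithms}\label{sec:solvers}

A \emph{solver of strength $S$} maintains a \emph{trail}, which is a sequence of literals on distinct variables. It has four moves.
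\begin{itemize}
\item \emph{Infer}: append a literal of $\Cl_S(\text{trail})$.
\item \emph{Decide}: append a literal supplied by the heuristic.
\item \emph{Backjump}: erase some decision and everything after it.
\item \emph{Restart}: erase the trail and begin a new \emph{epoch}.
\end{itemize}
It succeeds when the trail is a complete assignment satisfying $F$. The moves may be chosen with unlimited computing power, but without knowledge of future random draws. Every prefix of the trail lies in the closure of the decisions in that prefix.

We call the solver \emph{standard} if it completes UP before each decision, and never backjumps or restarts while the trail extends to a solution. Our upper bounds on the probability of success do not assume this.

The model contains clause learning, because learned clauses are derived by resolution \cite{BKS}. Suppose a solver has performed $u$ resolution steps in all its epochs together, and one of its clauses propagates $\ell$. Resolving that clause against the trail and $\bar\ell$ gives a refutation of size $O(u+N)$. So the solver has strength $O(u+N)$, whatever clauses it learns or deletes. The model also contains failed-literal tests, and preprocessing by resolution as in the PPSZ algorithm \cite{PPSZ}. Rules that discard solutions, such as the pure-literal rule, are not inferences in this sense.

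It remains to specify the heuristic. Give each literal a weight $w(\ell)\in[1,W]$, which may depend on $F$ arbitrarily. A \emph{random list} is an ordering of the $2n$ literals obtained by sampling without replacement, with probabilities proportional to $w$. Equivalently, the literals are sorted by independent exponential clocks of rates $w(\ell)$. Constant weights give the R heuristic of \cite{DM}.
\begin{itemize}
\item A \emph{list solver} draws a fresh random list at the start of each epoch. It always decides on the first literal of the list whose variable is unassigned. Backjumps are unrestricted.
\item A \emph{sampling solver} draws each decision afresh among the literals of unassigned variables, with probabilities proportional to $w$. It makes at most $N/(\ln N)^2$ backjumps per epoch, not counting flips. A \emph{flip} erases the last decision $d$ and what follows it, and immediately infers $\bar d$. This is chronological backtracking.
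\end{itemize}
The \emph{greedy algorithm} follows one random list, completes UP before each decision, infers nothing else, and stops at the first conflict. Its probability of success on the fixed instance $F$ is $\PUP(F)$.

\subsection{Known results}

We quote the success side of the transition.

\begin{fact}[Chao and Franco \cite{CF}]\label{fact:CF}
For random $K$-SAT with $K\ge3$, $\alpha<\alphaR$ and constant weights, $\liminf_{N\to\infty}\mathbb E\,\PUP(F)>0$.
\end{fact}

Cocco and Monasson \cite{CM} predicted that backtracking search becomes exponential where the greedy algorithm starts to fail. Achlioptas, Beame and Molloy proved exponential lower bounds for backtracking extensions of the R heuristic from $\alpha=3.81$ when $K=3$ \cite{ABM}, and from a density of order $2^K/K$ for larger $K$ \cite{ABM2}. Achlioptas and Menchaca-Mendez \cite{AM} brought $3.81$ down to below $2.8$. Alekhnovich, Hirsch and Itsykson \cite{AHI} treated wider classes of heuristics on other satisfiable formulas.

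These arguments show that the search enters an unsatisfiable subformula that is hard to refute. A solver that restarts can leave such a subformula without refuting it, and restarts can indeed save exponential time on satisfiable inputs \cite{LFVPG}. Our proof looks at the successful trail, and so needs no unsatisfiability estimate. Bounds on the success probability of PPSZ with resolution of linear width were known for specially constructed linear systems \cite{PST}. We know of no earlier comparison between resolution and UP that is valid for all sparse instances.

Several of our ingredients are classical. The use of sparsity against resolution goes back to Chv\'atal and Szemer\'edi \cite{CS}, and the width method to Ben-Sasson and Wigderson \cite{BW}. That long constraining paths are the obstacle to these methods is a theme of \cite{ABM}, of Molloy and Salavatipour \cite{MS}, and of Chan and Molloy \cite{ChM}. The degree argument of Appendix~\ref{app:pc} is that of Alekhnovich and Razborov \cite{AR,MN}, adapted to pure literals. Helping propagation by revealing values is familiar from the Maxwell decoder \cite{MMU}. The new step is that long constraining paths need not be absent. They can be removed, at all stages of a search at once, by few hints.

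\section{Damped states and the reach of short proofs}\label{sec:damped}

To \emph{pin} a site $x$ to a value $a\in D_x$ is to replace $D_x$ by $\{a\}$ and propagate. A state is \emph{$L$-damped} if every site has a value whose pinning causes no conflict and changes fewer than $L$ domains.

The argument rests on an alternative. In a damped state, short proofs infer nothing. In any other state, pinning one suitable site makes a great deal of progress. Throughout this section we put
\begin{equation}\label{params}
m=4L+2,\qquad g=6m,\qquad s=\frac{\gamma N}{K+1}.
\end{equation}
A set of at most $s$ constraints spans, together with its sites, at most $\gamma N$ vertices of the factor graph.

\subsection{A counting lemma}

\begin{lemma}\label{lem:count}
Let $\Gamma$ be a nonempty graph without isolated vertices, all of whose subgraphs obey the bound (\ref{sparse}). Let $B$ be a set of vertices that contains all those of degree one. Suppose that no path consists of $m$ vertices that all have degree two and lie outside $B$. Then $|B|\ge2$, and $\Gamma$ has at most $4m|B|$ vertices.
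\end{lemma}

\begin{proof}
By summing over components we may assume that $\Gamma$ is connected, with $v\ge2$ vertices and $f$ edges. Mark the vertices that lie in $B$ or have degree at least three. If no vertex were marked, $\Gamma$ would be a cycle. By (\ref{sparse}) its length would exceed $g$, and it would contain a forbidden path.

Suppress the unmarked vertices, all of which have degree two. This leaves a multigraph with $v'$ vertices and $f'$ edges, where $f'-v'=f-v$ and $f\le mf'$. Counting degrees gives $2f'\ge3v'-2|B|$. Hence
\[
f'\le3(f-v)+2|B|\le\frac{3(v-1)}{g}+2|B|-3 .
\]
Since $v-1\le f\le mf'$ and $g=6m$, we obtain $v-1\le2m(2|B|-3)$. Both conclusions follow.
\end{proof}

When $\Gamma$ is part of a factor graph, a forbidden path contains an alternating sequence of distinct sites and constraints
\begin{equation}\label{thread}
x_0,\ c_1,\ x_1,\ \dots,\ c_{2L},\ x_{2L},
\end{equation}
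all of degree two and outside $B$. We call such a sequence a \emph{thread}.

\subsection{Short proofs infer nothing in a damped state}

In this subsection $F$ is $(g,\gamma)$-sparse with exceptional set $Z$, and $D$ is an $L$-damped state whose domains on $Z$ are singletons. A set $J$ of constraints \emph{entails} a clause $C$ if every assignment in $\prod_xD_x$ that satisfies $J$ also satisfies $C$.

\begin{lemma}\label{lem:entail}
Let $J$ be a minimal set entailing $C$, with $1\le|J|\le s$. Then $C$ involves at least $\max\{2,|J|/(4m)\}$ sites.
\end{lemma}

\begin{proof}
Consider the sites outside $Z$ that lie in the scope of some constraint of $J$. Call such a site \emph{private} if it lies in only one of these scopes and is not involved in $C$. Let $\Gamma$ be the graph induced by $J$ and the non-private ones among these sites. Let $B$ be the set of sites of $\Gamma$ involved in $C$. We check the hypotheses of Lemma~\ref{lem:count}.

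By minimality, for each $c\in J$ there is an assignment $\xi_c\in\prod_xD_x$ that satisfies $J\setminus\{c\}$ and falsifies $C$. Suppose that $c$ has at most one neighbour in $\Gamma$. By arc consistency we can modify $\xi_c$ on the scope of $c$, keeping the value of that neighbour, so as to satisfy $c$. Only private sites change, since the domains on $Z$ are singletons. The result satisfies $J$ and falsifies $C$, which is impossible. So every constraint has degree at least two in $\Gamma$. Every site of degree one lies in $B$, and no vertex is isolated.

Suppose now that $\Gamma$ contains a thread (\ref{thread}). Pin $x_L$ to a value $a$ for which the resulting state $D'$ differs from $D$ in fewer than $L$ domains. There are indices $i<L<j$ with $D'_{x_i}=D_{x_i}$ and $D'_{x_j}=D_{x_j}$.

Start from $\xi_{c_L}$, whose values at $x_i$ and $x_j$ therefore lie in $D'$. For $h=i+1,\dots,L$ in turn, keep the current value of $x_{h-1}$ and reassign the other sites of $c_h$ within $D'$ so as to satisfy $c_h$. This is possible because $D'$ is arc consistent. Proceed in the same way from $x_j$, through $c_j,\dots,c_{L+1}$. The two passes agree at $x_L$, because $D'_{x_L}=\{a\}$.

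Only the sites $x_{i+1},\dots,x_{j-1}$ and private sites of $c_{i+1},\dots,c_j$ have changed. None of them appears in $C$ or in another constraint of $J$. The new assignment thus satisfies $J$ and falsifies $C$, which is again impossible. So there is no thread, and Lemma~\ref{lem:count} gives the result.
\end{proof}

\begin{proposition}\label{prop:damped}
There is $\delta=\delta(K,b,L,\gamma)>0$ such that the following holds for large $N$. Let $\pi$ be the set of literals fixed by $D$, and let $\ell\notin\pi$. Then every refutation of $F\wedge\pi\wedge\bar\ell$ has size greater than $e^{\delta N}$.
\end{proposition}

\begin{proof}
Take a resolution refutation. For each of its clauses $C$, let $\mu(C)$ be the least size of a set of constraints that entails $C\vee\ell$. Initial clauses have $\mu\le1$. The value of $\mu$ on a resolvent is at most the sum of its values on the premises.

For the empty clause, $\mu\ne0$ because $\ell$ is not fixed by $D$. The range $1\le\mu\le s$ is excluded by Lemma~\ref{lem:entail}, since $\ell$ involves only one site. So $\mu>s$ for the empty clause.

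The first clause $C$ with $\mu(C)>s/2$ has $\mu(C)\le s$. By Lemma~\ref{lem:entail} its length is at least $s/(8m)-1$, which is linear in $N$. As this holds for every resolution refutation, Fact~\ref{fact:size} gives the bound on the size.

For clausal instances, Appendix~\ref{app:pc} shows that every polynomial calculus refutation has degree at least $\lfloor s/(8m)\rfloor$. Fact~\ref{fact:size} applies again.
\end{proof}

\subsection{Satisfiable instances: simulation by hints}

\begin{theorem}\label{thm:hints}
For all $K,b$ and $\epsilon>0$ there is $g$, and for every $\gamma>0$ there is $\delta>0$, such that the following holds for large $N$, with $S=e^{\delta N}$. Let $\sigma$ be a solution of a $(g,\gamma)$-sparse instance, and let $\rho_1\subseteq\rho_2\subseteq\dots\subseteq\rho_r\subseteq\sigma$. Then there is a set $H\subseteq\sigma$ with $|H|\le\epsilon N$ such that
\[
\Cl_S(\rho_j)\subseteq\UP(\rho_j\cup H)\qquad\text{for all }j .
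\]
\end{theorem}

\begin{proof}
Take $L=\lceil b2^{b+1}/\epsilon\rceil$, with $g$ as in (\ref{params}) and $\delta$ as in Proposition~\ref{prop:damped}. Initially $H$ consists of the literals of $\sigma$ on the sites of $Z$. We treat $j=1,\dots,r$ in turn. As long as $D[\rho_j\cup H]$ is not $L$-damped, we choose a site that witnesses this and add to $H$ the literals of $\sigma$ on that site.

The solution $\sigma$ lies in all the domains at all times, so no conflict occurs. Each addition therefore changes at least $L$ domains. The domains only shrink, including when $j$ increases, and the sum of their sizes stays between $N$ and $2^bN$. So there are at most $(2^b-1)N/L$ additions over all stages together. With $|Z|\le N/L$, this gives $|H|\le b2^bN/L\le\epsilon N$.

At the end of stage $j$ the state is $L$-damped, with singleton domains on $Z$. The set $\pi=\UP(\rho_j\cup H)$ of its fixed literals contains $\rho_j$ and is closed under UP. By Proposition~\ref{prop:damped} it is also closed under inference by refutations of size at most $S$. Hence $\Cl_S(\rho_j)\subseteq\pi$. Later additions to $H$ only enlarge $\UP(\rho_j\cup H)$.
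\end{proof}

\subsection{Unsatisfiable instances: simulation by branching}

A \emph{search tree} for $F$ is a binary tree that branches on Boolean variables, such that UP finds a conflict from the assignment at each leaf.

\begin{theorem}\label{thm:unsat}
With the quantifiers of Theorem~\ref{thm:hints}, every $(g,\gamma)$-sparse instance that has a refutation of size at most $e^{\delta N}$ has a search tree of depth at most $\epsilon N$.
\end{theorem}

\begin{proof}
Use the same $L$. A refutation of $F$ also refutes $F\wedge\pi\wedge\bar\ell$. By Proposition~\ref{prop:damped}, no state with singleton domains on $Z$ can be $L$-damped.

Branch first on the variables of $Z$. At each leaf without conflict, branch on the $b$ variables of a site witnessing that the state is not damped, and repeat. Every outcome either gives a conflict or shrinks at least $L$ domains. So at most $|Z|+(2^b-1)N/L+1\le2^{b+1}N/L$ sites are used on a branch.
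\end{proof}

For a clausal instance such a tree gives a tree-like resolution refutation of size $O(N2^{\epsilon N})$. Consider then a sparse sequence of unsatisfiable clausal instances. If one of tree-like resolution, general resolution and polynomial calculus has refutations of size $e^{o(N)}$, all three do.

\section{The probability of success}\label{sec:success}

\begin{theorem}\label{thm:success}
For all $K,b,W$ and $\epsilon>0$ there is $g$, and for every $\gamma>0$ there is $\delta>0$, such that the following holds for large $N$. Let $F$ be $(g,\gamma)$-sparse, with any weights in $[1,W]$. Consider a list solver or a sampling solver of strength $S=e^{\delta N}$. Conditionally on the earlier epochs, the probability $\Psuccess(F)$ that an epoch ends with a solution satisfies
\[
\Psuccess(F)\le e^{\epsilon N}\PUP(F).
\]
If the solver is standard, then also $\Psuccess(F)\ge\PUP(F)$.
\end{theorem}

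The proof occupies this section. We may assume that $F$ is satisfiable.

\subsection{Good lists and easy lists}

Given a list and an assignment $\sigma$, write $\sigma_{<\ell}$ for the set of literals of $\sigma$ that precede $\ell$. The list is \emph{good} if there is a solution $\sigma$ such that
\[
\bar\ell\in\UP(\sigma_{<\ell})\qquad\text{for every literal }\ell\notin\sigma .
\]
It is \emph{easy} if the same holds with $\Cl_S$ in place of $\UP$.

The greedy algorithm succeeds exactly on the good lists. Indeed, as long as its decisions agree with a solution $\sigma$, its trail on reaching $\ell$ in the list is $\UP(\sigma_{<\ell})$. It passes over a literal $\ell\notin\sigma$ if and only if $\bar\ell$ belongs to this set.

Choose $\epsilon'>0$ so small that, for large $N$,
\begin{equation}\label{entropy}
\sum_{h\le\epsilon'N}W^h\binom{2n}{h}^2\le e^{\epsilon N/2}.
\end{equation}
Take $g$ and $\delta$ from Theorem~\ref{thm:hints}, applied with $\epsilon'$.

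\begin{lemma}\label{lem:easy}
A random list is easy with probability at most $e^{\epsilon N/2}\PUP(F)$.
\end{lemma}

\begin{proof}
For a fixed set $H$ of $h$ literals, let $\mathcal A_H$ be the event that some solution $\sigma\supseteq H$ satisfies $\bar\ell\in\UP(\sigma_{<\ell}\cup H)$ for all $\ell\notin\sigma$. The sets $\sigma_{<\ell}$ increase along the list. By Theorem~\ref{thm:hints}, every easy list lies in $\mathcal A_H$ for some $H$ with $|H|\le\epsilon'N$.

Let $\mathcal B_H$ be the event that $H$ occupies the first $h$ places. Then
\[
\Prob(\mathcal B_H)\ge\prod_{i=0}^{h-1}\frac{h-i}{W(2n-i)}=W^{-h}\binom{2n}{h}^{-1}.
\]
The event $\mathcal A_H$ depends only on the relative order of the literals outside $H$. That order is a weighted sample without replacement, whether or not we condition on $\mathcal B_H$. So $\mathcal A_H$ and $\mathcal B_H$ are independent.

On $\mathcal A_H\cap\mathcal B_H$ the list is good. Hence $\Prob(\mathcal A_H)\le W^h\binom{2n}h\PUP(F)$. Summing over $H$ and using (\ref{entropy}) finishes the proof.
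\end{proof}

\subsection{List solvers}

Suppose that an epoch ends with the solution $\sigma$, and let $\ell\notin\sigma$. Cut the final trail just before its first decision that comes after $\ell$ in the list. If there is no such decision, keep the whole trail.

The variable of $\ell$ is assigned in this prefix, by the rule for decisions. So the prefix contains $\bar\ell$. All its decisions lie in $\sigma_{<\ell}$, and therefore $\bar\ell\in\Cl_S(\sigma_{<\ell})$. The list is thus easy, and Lemma~\ref{lem:easy} gives the upper bound.

For the lower bound, let the list be good, with solution $\sigma$, and let the solver be standard. We show by induction that its trail stays inside $\sigma$. Inferences preserve this by soundness. When a decision $d$ is made, the trail contains $\sigma_{<d}$, and hence $\UP(\sigma_{<d})$. As the variable of $d$ is unassigned, goodness forces $d\in\sigma$. The solver therefore reaches $\sigma$ without any conflict.

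A sampling solver behaves in law like a list solver until it first erases a decision. So the lower bound holds for it too.

\subsection{Sampling solvers}

Call a trail \emph{viable} if it extends to a solution. Let $\ell_1,\ell_2,\dots$ be a stream of independent literals, drawn with probabilities proportional to $w$. At a viable trail, we generate the decision by reading the stream up to the next literal whose variable is unassigned. At other trails we use separate randomness. This gives the correct law.

When a backjump other than a flip returns to a decision $d$ taken from the stream, we \emph{cancel} all entries read since the draw of $d$ began. Flips cancel nothing. The cancelled entries form a union of at most $r=\lfloor N/(\ln N)^2\rfloor$ intervals.

Suppose that the epoch ends with $\sigma$. Delete the cancelled entries from the infinite stream, and order the literals by their first remaining occurrence. We claim that this list is easy.

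By soundness, a decision on a viable trail is never flipped. If it is erased by another backjump, all entries read since it was drawn are cancelled. So the trail at the time an uncancelled entry is read is a prefix of the final trail, and its decisions are earlier uncancelled entries.

Now let $\ell\notin\sigma$, and consider its first remaining occurrence. If this entry was read and passed over, $\bar\ell$ was on the trail. If it became a decision, it was later flipped. If it was never read, it comes after all decisions of the final trail. In each case $\bar\ell\in\Cl_S(\sigma_{<\ell})$, which proves the claim.

Between two counted backjumps, successive draws from the stream occur at strictly longer trails. So there are at most $(r+1)n\le n^2$ draws. Each entry ends the current draw with probability at least $1/(Wn)$. Hence, except with probability $n^2e^{-n^2}$, each draw reads at most $Wn^3+1$ entries, and at most $2Wn^5$ entries are read in all.

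There are then at most $(2Wn^5+1)^{2r}=e^{o(N)}$ possibilities for the cancelled set. Deleting any fixed one of them leaves an independent stream, whose order of first occurrences is a random list. By Lemma~\ref{lem:easy},
\[
\Psuccess(F)\le e^{\epsilon N/2+o(N)}\PUP(F)+n^2e^{-n^2}.
\]
A list is good if every literal of some fixed solution precedes its negation. Thus $\PUP(F)\ge(W+1)^{-n}$, and the last term is negligible. This completes the proof of Theorem~\ref{thm:success}.\qed

\section{Random $K$-SAT}\label{sec:ksat}

Let $K\ge3$ and $\lambda=\alpha K2^{-K}$. We compute in the Poisson model, where each possible clause appears an independent Poisson number of times, with mean
\[
\nu=\frac{M}{2^K\binom NK}.
\]
Conditioning on a total of $M$ clauses recovers the original model. This multiplies probabilities by at most $O(\sqrt N)$.

\subsection{The greedy algorithm above its threshold}

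The exponential decay of $\PUP$ was studied by large-deviation methods in \cite{CMrestart}. We include a short proof of the bound we need.

\begin{lemma}\label{lem:greedy}
For constant weights and $\alpha>\alphaR$, there is $c>0$ such that $\mathbb E\,\PUP(F)\le e^{-cN}$ for large $N$.
\end{lemma}

\begin{proof}
Set one variable per step. After step $T$, inspect the clauses that consist of the literal falsified at that step, $K-2$ literals falsified earlier, and a literal $\ell$ of an unassigned variable. If such a clause is present, we say that $\ell$ is \emph{demanded}. At each step we satisfy a demanded literal of an unassigned variable if there is one, and otherwise make a uniform decision. This reproduces the greedy algorithm. It fails if both literals of a variable are demanded before that variable is set. We let the process run for $N$ steps in any case.

No clause is inspected twice. So, given the past, each of the $2(N-T)$ available literals is demanded at step $T$ independently, with probability
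\[
p_T=1-\exp\left[-\nu\binom{T-1}{K-2}\right]=\frac{\lambda(K-1)(T/N)^{K-2}+o(1)}{N}.
\]
The mean number of demands at step $T=tN$ tends to
\[
d_2(t)=2\lambda(K-1)\,t^{K-2}(1-t),
\]
whose maximum is $\alpha/\alphaR>1$. Choose $\kappa>0$ and $0<t_1<t_2<1$ with $d_2\ge1+3\kappa$ on $[t_1,t_2]$.

Let $Q_T$ be the number of unassigned variables that have a demanded literal after step $T$. Then $Q_T\ge Q_{T-1}-1+Y_T$, where $Y_T$ counts the variables demanded for the first time. Given the past, $Y_T$ is binomial with at least $N-T-Q_{T-1}$ trials and parameter $1-(1-p_T)^2$.

Choose $0<\eta<\kappa(t_2-t_1)/4$ so small that, for $t_1N\le T\le t_2N$ and as long as $Q_{T-1}<2\eta N$, the $Y_T$ dominate independent binomials of mean at least $1+2\kappa$. By Chernoff's bound, the average of these binomials exceeds $1+\kappa$, except with exponentially small probability. In that case $Q_T\ge2\eta N$ at some time in $[t_1N,t_2N]$.

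During the $\lfloor\eta N\rfloor$ steps that follow the first such time, at least $\eta N$ demanded variables remain unassigned. At each step, each of them has its opposite literal demanded with probability $p_T\ge c'/N$, for a constant $c'>0$. The probability that this never happens is at most $(1-c'/N)^{\eta N\lfloor\eta N\rfloor}$, which is exponentially small.
\end{proof}

\subsection{Universality of the threshold}

\begin{theorem}\label{thm:threshold}
Consider random $K$-SAT with $K\ge3$, and list or sampling solvers with constant weights.
\begin{enumerate}
\item[(i)] If $\alpha<\alphaR$, every standard solver finds a solution without any conflict, with probability bounded away from zero over the formula and the decisions.
\item[(ii)] If $\alpha>\alphaR$, there is $\delta>0$ such that w.h.p.\ the formula has the following property. Every solver of strength $e^{\delta N}$ finds a solution within $e^{\delta N}$ epochs with probability at most $e^{-\delta N}$.
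\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Fact~\ref{fact:CF}, since a standard solver meets no conflict on a good list.

For (ii), Lemma~\ref{lem:greedy} and Markov's inequality give $\PUP(F)\le e^{-cN/2}$ w.h.p. Apply Theorem~\ref{thm:success} with $\epsilon=c/4$, taking $\gamma$ from Appendix~\ref{app:sparse}. Each epoch then succeeds with probability at most $e^{-cN/4}$. Decrease $\delta$ so that $\delta\le c/8$, and sum over the epochs.
\end{proof}

By Section~\ref{sec:solvers}, a clause-learning solver of either type must perform exponentially many resolution steps or exponentially many restarts when $\alpha>\alphaR$. For $K=3$ this covers the whole range $8/3<\alpha<3.52$, where the formula is satisfiable w.h.p.

\subsection{Arbitrary selection of variables}

Theorem~\ref{thm:hints} also gives information about adaptive heuristics. Suppose that the solver selects its decision variables in any way, for instance by activity in recent conflicts, but takes their values from an assignment $\tau$ fixed in advance. Always trying the value False first is an example. We allow $\tau$ to be changed at restarts.

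\begin{theorem}\label{thm:phases}
Let $K\ge3$, $\lambda=\alpha K2^{-K}\ge1$ and $A=\ln(eK\lambda)$. Suppose that
\begin{equation}\label{cond}
\lambda>\frac{K}{2(K-1)}A^2+2A .
\end{equation}
Then there is $\delta>0$ with the following property. Take any family of at most $e^{\delta N}$ assignments, chosen independently of the random formula. W.h.p., no solver of strength $e^{\delta N}$ can reach a solution through a trail whose decisions all belong to one assignment of the family.

For each $\eta>0$ and all large $K$, condition (\ref{cond}) holds whenever $\alpha\ge(\frac12+\eta)2^K(\ln K)^2/K$.
\end{theorem}

\begin{proof}
If the decisions lie in $\tau$ and lead to the solution $\sigma$, then $\sigma=\Cl_S(\sigma\cap\tau)$. On a sparse formula, Theorem~\ref{thm:hints} gives a set $H\subseteq\sigma$ with $|H|\le\epsilon N$ and
\begin{equation}\label{grounded}
\sigma=\UP\big((\sigma\cap\tau)\cup H\big).
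\end{equation}
We bound, for fixed $\tau$, the probability that such $\sigma$ and $H$ exist.

Order the variables set by propagation in (\ref{grounded}) from the last to the first. Cut this sequence into blocks $X_0,\dots,X_{r-1}$ of size $q=\lceil N/K\rceil$, with $r\le K$, and a shorter remainder. These sets and $H$ determine $\sigma$, because $\sigma$ differs from $\tau$ on all propagated variables. Each block, and the remainder, can be chosen in at most $(eK)^q$ ways.

Fix these choices. Each $x\in X_i$ needs a clause that avoids $X_0\cup\dots\cup X_{i-1}$ and whose only true literal under $\sigma$ is on $x$. Such a clause is present with probability at most
\[
\nu\binom{N-1-iq}{K-1}\le\lambda\,e^{-i(K-1)/K}.
\]
The candidate clauses for different $x$ are distinct. They are also distinct from the clauses falsified by $\sigma$, which are all absent with probability $e^{-M2^{-K}}$. So all these events are independent. Moreover
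\[
\sum_{i<r}\Big(A-i\,\frac{K-1}{K}\Big)\le A+\frac{K}{2(K-1)}A^2,\qquad \ln(eK)\le A .
\]
The probability that $\sigma$ and $H$ exist is therefore at most
\[
\sum_{h\le\epsilon N}\binom{2N}{h}\,\exp\left\{\frac NK\Big[\frac{K}{2(K-1)}A^2+2A-\lambda\Big]+o(N)\right\}.
\]
By (\ref{cond}), this is at most $e^{-cN}$ for some $c>0$ once $\epsilon$ is small. Take $\delta<c$ small enough for Theorem~\ref{thm:hints}, with $\gamma$ from Appendix~\ref{app:sparse}, and sum over the family.

For the last assertion, note that $A\sim\ln K$ at $\lambda=(\frac12+\eta)(\ln K)^2$, and that $A/\lambda$ and $A^2/\lambda$ decrease in $\lambda$.
\end{proof}

\section{Discussion and perspectives}

\subsection{Interpretation in terms of implication paths}

In \cite{DM} the failure of UP is interpreted as percolation in the graph of implications given by the 2-clauses. Our proof shows why this graph also governs stronger inference. On a sparse formula, away from the few short cycles, a short proof can only make progress when long implication paths are present. UP exploits such a path as soon as it is told one value in the middle. Each hint then settles many variables, so few hints are ever needed. Lemma~\ref{lem:entail} extends this to arbitrary constraints, so that Theorems~\ref{thm:hints}--\ref{thm:success} apply to the colouring of sparse random graphs as well.

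\subsection{The role of the hypotheses}

Sparsity cannot be dropped. Take $N/2$ disjoint copies of $(x\vee y)\wedge(x\vee\bar y)$ as a clausal instance. With constant weights $\PUP=(3/4)^{N/2}$, whereas one resolution step per copy makes success certain.

Polynomial calculus cannot be admitted for general constraints. Random XORSAT at large density is sparse and hard for resolution, but Gaussian elimination over $\mathbb F_2$ refutes it in polynomial size.

Finally, $\delta$ shrinks with $\epsilon$. Our theorems show that inference of size $e^{o(N)}$ leaves the exponential rate of $\Psuccess$ unchanged. They do not exclude gains of size $e^{o(N)}$, and they do not compare the exponents of two exponential running times.

\subsection{Other heuristics and the critical window}

The heuristics GUC, HL and CL considered in \cite{DM} consult the reduced formula, and phase saving consults earlier trails. Their decisions depend on what has been inferred, so the comparison of Section~\ref{sec:success} does not apply. Theorem~\ref{thm:hints} remains valid for their successful trails. Whether their thresholds are independent of the inference rule is open.

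It would also be interesting to know how much inference is needed to alter the law $\exp(-N^{1/6}\Phi)$ that Deroulers and Monasson obtained at $\alphaR$.

\appendix

\section{Sparsity of random instances}\label{app:sparse}

Suppose that there are at most $CN$ constraints, with $C\ge1$, and that any $j$ given edges of the factor graph are present with probability at most $(C/N)^j$. This holds whenever $O(N)$ scopes are chosen independently and uniformly among the $K$-sets of sites.

Fix $g$ and put $\beta=1/(2g)$. Let $v\le\gamma N$, with $eC\gamma\le1$, and let $j=\lceil(1+\beta)v\rceil$. The expected number of subgraphs with $v$ vertices and $j$ edges is at most
\[
\Big(\frac{e(C+1)N}{v}\Big)^v\binom{v^2}{j}\Big(\frac CN\Big)^j
\le\Big(\frac{e(C+1)N}{v}\Big)^v\Big(\frac{eCv}{N}\Big)^{(1+\beta)v}
=\Big[C'\Big(\frac vN\Big)^{\beta}\Big]^v ,
\]
where $C'$ depends only on $C$ and $g$. If $C'\gamma^\beta\le\frac12$, the sum over $v$ tends to zero by dominated convergence. So w.h.p.\ every subgraph with $v\le\gamma N$ vertices has fewer than $(1+\beta)v$ edges. This implies (\ref{sparse}) for $v\ge2g+2$.

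The expected number of cycles of length at most $2g+1$ is bounded. Put one site of each such cycle in $Z$, so that $|Z|\le N/g$ w.h.p. Subgraphs that avoid $Z$ and have $v\le2g+1$ vertices are then forests, and they obey (\ref{sparse}) too.

\section{The degree bound for polynomial calculus}\label{app:pc}

We complete the proof of Proposition~\ref{prop:damped} for clausal instances. In polynomial calculus a clause is represented by the product of factors $x$ or $1-x$ that vanishes on its satisfying assignments. The other axioms are the polynomials $x^2-x$. The rules are linear combination and multiplication by a variable, and a refutation derives $1$.

Let $G$ be the formula $F$ reduced by $\pi$. Its clauses have length at least two and avoid $Z$. A variable is \emph{pure} in a set $J$ of clauses of $G$ if it occurs in $J$ with exactly one sign.

\paragraph{Expansion.} If $1\le|J|\le s$, then $J$ has at least $\max\{2,|J|/(4m)\}$ pure variables.

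To see this, apply Lemma~\ref{lem:count} to the factor graph of $J$, with $B$ the set of pure variables. A thread would be a chain of 2-clauses in which each variable occurs with both signs. Either value of $x_L$ would then cause a conflict or propagate all the way to $x_0$ or to $x_{2L}$. This contradicts damping.

\paragraph{Supports.} Put $d=\lfloor s/(8m)\rfloor$, and let $t$ be a monomial of degree at most $d$ in the unassigned variables. Consider the sets $J$ with $|J|\le s$ whose pure variables all occur in $t$. By expansion each has size at most $s/2$. A variable that is pure in a union is pure in one of its members, so these sets are closed under union. Let $J(t)$ be the largest of them. It grows with the set of variables of $t$, and it is empty if $t$ has at most one variable.

\paragraph{Normal forms.} Fix a monomial order that refines the degree. Let $I(J)$ be the ideal generated by the clauses of $J$ and all the $x^2-x$. A monomial is \emph{reduced} if it is not the leading monomial of an element of $I(J)$. Divisors of reduced monomials are reduced. Every polynomial $p$ is congruent modulo $I(J)$ to a unique combination $\NF_J(p)$ of reduced monomials, whose degree is at most that of $p$.

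Suppose that $y$ does not occur in $t$ and occurs in $J$ with at most one sign. Let $J'$ consist of the clauses of $J$ without $y$. Then
\begin{equation}\label{pureNF}
\NF_J(t)=\NF_{J'}(t),\quad\text{and this polynomial does not contain }y .
\end{equation}
Indeed, substitute for $y$ a Boolean value that satisfies its clauses in $J$. This maps $I(J)$ into $I(J')$ and leaves $t$ unchanged. It maps $\NF_J(t)$ to a polynomial $p$ with $t-p\in I(J')\subseteq I(J)$. The monomials of $p$ are reduced for $J$, and hence for $J'$. Uniqueness gives (\ref{pureNF}).

It follows that
\begin{equation}\label{stable}
\NF_J(t)=\NF_{J(t)}(t)\qquad\text{whenever }J\supseteq J(t)\text{ and }|J|\le s .
\end{equation}
For if $J\ne J(t)$, then $J$ has a pure variable $y$ outside $t$. This variable does not occur in $J(t)$, where it would also be pure. So we may remove its clauses by (\ref{pureNF}) and argue by induction on $|J|$.

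\paragraph{The reduction operator.} Define $\RR(t)=\NF_{J(t)}(t)$, and extend $\RR$ linearly to polynomials of degree at most $d$. It is the identity on polynomials of degree at most one, and it annihilates $x^2-x$.

It also annihilates each clause of $G$. To see this, let $t$ be the product of the variables of the clause. The clause belongs to $J(t)$, and by (\ref{stable}) the operator $\RR$ agrees with $\NF_{J(t)}$ on all its monomials.

Next we show that $\RR(xt)=\RR(x\,\RR(t))$ when $\deg t<d$. Let $t'$ be a monomial of $\RR(t)$. By (\ref{pureNF}), each of its variables occurs in $t$ or in $J(t)$, and $J(t)\subseteq J(xt)$. Let $y$ be pure in $J(xt')\cup J(xt)$, a set of size at most $s$.
\begin{itemize}
\item If $y$ occurs in $J(xt)$, it is pure there, so it occurs in $xt$.
\item Otherwise $y$ is pure in $J(xt')$, so it occurs in $xt'$. As it does not occur in $J(t)$, it again occurs in $xt$.
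\end{itemize}
Thus $J(xt')\subseteq J(xt)$. By (\ref{stable}), and since $t-\RR(t)\in I(J(xt))$,
\[
\RR(x\,\RR(t))=\NF_{J(xt)}(x\,\RR(t))=\NF_{J(xt)}(xt)=\RR(xt).
\]
By linearity and induction along the derivation, $\RR$ annihilates every polynomial derivable from $G$ in degree at most $d$. In particular, no nonzero polynomial of degree at most one is so derivable.

\paragraph{Conclusion.} Suppose that $F\wedge\pi\wedge\bar\ell$ has a refutation of degree less than $d$, and substitute the values given by $\pi$. If $\bar\ell\in\pi$, we obtain a derivation of $1$ from $G$, which is impossible.

Otherwise the variable of $\ell$ is unassigned, and we obtain a refutation of $G\wedge\bar\ell$. Let $u$ be the linear polynomial equal to $1$ when $\bar\ell$ is true and to $0$ when it is false. Multiply every line by $u$. The axiom $1-u$ for $\bar\ell$ becomes a Boolean axiom, up to sign. So we obtain a derivation of $u$ from $G$ in degree at most $d$, which is also impossible.\qed

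\begin{thebibliography}{99}

\bibitem{CF} M.-T. Chao and J. Franco. Probabilistic analysis of a generalization of the unit-clause literal selection heuristics for the $k$-satisfiability problem. \emph{Inform. Sci.} 51, 289 (1990).

\bibitem{FS} A. Frieze and S. Suen. Analysis of two simple heuristics on a random instance of $k$-SAT. \emph{J. Algorithms} 20, 312 (1996).

\bibitem{CMrestart} S. Cocco and R. Monasson. Restart method and exponential acceleration of random 3-SAT instances resolutions: a large deviation analysis of the Davis--Putnam--Loveland--Logemann algorithm. arXiv:cond-mat/0206242.

\bibitem{KKL} A. C. Kaporis, L. M. Kirousis and E. G. Lalas. The probabilistic analysis of a greedy satisfiability algorithm. \emph{Random Struct. Algorithms} 28, 444 (2006).

\bibitem{AP} D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 947 (2004).

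\bibitem{DM} C. Deroulers and R. Monasson. Criticality and universality in the unit-propagation search rule. \emph{Eur. Phys. J. B} 49, 339 (2006). arXiv:cond-mat/0508125.

\bibitem{PD} K. Pipatsrisawat and A. Darwiche. On the power of clause-learning SAT solvers as resolution engines. \emph{Artif. Intell.} 175, 512 (2011).

\bibitem{AFT} A. Atserias, J. K. Fichte and M. Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. \emph{J. Artif. Intell. Res.} 40, 353 (2011).

\bibitem{ABRW} M. Alekhnovich, E. Ben-Sasson, A. A. Razborov and A. Wigderson. Space complexity in propositional calculus. \emph{SIAM J. Comput.} 31, 1184 (2002).

\bibitem{BW} E. Ben-Sasson and A. Wigderson. Short proofs are narrow---resolution made simple. \emph{J. ACM} 48, 149 (2001).

\bibitem{IPS} R. Impagliazzo, P. Pudl\'ak and J. Sgall. Lower bounds for the polynomial calculus and the Gr\"obner basis algorithm. \emph{Comput. Complexity} 8, 127 (1999).

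\bibitem{BKS} P. Beame, H. Kautz and A. Sabharwal. Towards understanding and harnessing the potential of clause learning. \emph{J. Artif. Intell. Res.} 22, 319 (2004).

\bibitem{PPSZ} R. Paturi, P. Pudl\'ak, M. E. Saks and F. Zane. An improved exponential-time algorithm for $k$-SAT. \emph{J. ACM} 52, 337 (2005).

\bibitem{CM} S. Cocco and R. Monasson. Analysis of the computational complexity of solving random satisfiability problems using branch and bound search algorithms. \emph{Eur. Phys. J. B} 22, 505 (2001). arXiv:cond-mat/0012191.

\bibitem{ABM} D. Achlioptas, P. Beame and M. Molloy. A sharp threshold in proof complexity yields lower bounds for satisfiability search. \emph{J. Comput. Syst. Sci.} 68, 238 (2004).

\bibitem{ABM2} D. Achlioptas, P. Beame and M. Molloy. Exponential bounds for DPLL below the satisfiability threshold. \emph{Proc. SODA} (2004).

\bibitem{AM} D. Achlioptas and R. Menchaca-Mendez. Exponential lower bounds for DPLL algorithms on satisfiable random 3-CNF formulas. \emph{Proc. SAT} (2012).

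\bibitem{AHI} M. Alekhnovich, E. A. Hirsch and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. \emph{J. Autom. Reasoning} 35, 51 (2005).

\bibitem{LFVPG} C. Li, N. Fleming, M. Vinyals, T. Pitassi and V. Ganesh. Towards a complexity-theoretic understanding of restarts in SAT solvers. \emph{Proc. SAT} (2020). arXiv:2003.02323.

\bibitem{PST} P. Pudl\'ak, D. Scheder and N. Talebanfard. Tighter hard instances for PPSZ. \emph{Proc. ICALP} (2017). arXiv:1611.01291.

\bibitem{CS} V. Chv\'atal and E. Szemer\'edi. Many hard examples for resolution. \emph{J. ACM} 35, 759 (1988).

\bibitem{MS} M. Molloy and M. R. Salavatipour. The resolution complexity of random constraint satisfaction problems. \emph{SIAM J. Comput.} 37, 895 (2007).

\bibitem{ChM} S. O. Chan and M. Molloy. A dichotomy theorem for the resolution complexity of random constraint satisfaction problems. \emph{SIAM J. Comput.} 42, 27 (2013).

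\bibitem{AR} M. Alekhnovich and A. A. Razborov. Lower bounds for polynomial calculus: non-binomial case. \emph{Proc. Steklov Inst. Math.} 242, 18 (2003).

\bibitem{MN} M. Mik\v{s}a and J. Nordstr\"om. A generalized method for proving polynomial calculus degree lower bounds. \emph{Proc. CCC} (2015).

\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inform. Theory} 54, 5277 (2008).

\end{thebibliography}

\end{document}
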